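# Tight Lower Bounds for Shuffle-DP Frequency Estimation with $1+\rho$ Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the error of frequency estimation in the one-round shuffle model depends on the expected number $1+\rho$ of messages per user, where $0\le\rho\le1$ and all users run the same randomizer. Let $\varepsilon\le3$ be a constant, and let the domain size $B$ and $1/\delta$ be $n^{\Theta(1)}$. For $B\ge n$ and $\rho\ge\log n/\sqrt n$, the optimal error is $\Theta(\log n/\sqrt\rho)$, even with public coins. Hence the $\omega(1)$ gap between the protocol of Luo, Wang and Yi (CCS 2022) and central-DP accuracy cannot be closed, which answers a question of theirs. We also obtain the optimal error for smaller polynomial domains and smaller $\rho$, outside a constant-factor window around $\rho=B\log n/n$. Across this window the error can jump from logarithmic to polynomial. Finally, for private-coin protocols with $B\ge n^{1+\Omega(1)}$ and $\varepsilon,\rho\ge n^{-c}$, where $c>0$ is a small constant, we show that the optimal error is $\Theta(\log n/(\varepsilon\sqrt\rho))$.

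## 1 Introduction

### 1.1 Shuffle-DP with a Message Budget

Each of $n$ users holds an element $x_i\in[B]=\{0,\dots,B-1\}$. Every user independently applies the same randomizer $\mathcal R$ and obtains a *report* $\mathcal R(x_i)$, which is a finite multiset of messages from a countable set $\mathcal Z$. The analyzer receives the union $\mathcal M(D)$ of the reports. The protocol is *$(\varepsilon,\delta)$-shuffle DP* if
$$\Pr[\mathcal M(D)\in E]\le e^\varepsilon\Pr[\mathcal M(D')\in E]+\delta$$
for all events $E$ and all datasets $D,D'$ that differ in one position.

Let $g_x$ be the number of users holding $x$. A protocol has *error $\alpha$* with failure probability $\beta$ if, on every dataset, its estimates satisfy $\max_x|\hat g_x-g_x|\le\alpha$ with probability at least $1-\beta$.

It is a *$(1+\rho)$-message protocol* if $\mathbb E|\mathcal R(x)|\le1+\rho$ for every $x$. Reports may be empty or occasionally huge, and their messages may be correlated and arbitrarily long. The analyzer is unrestricted. A *public-coin* protocol is a distribution over such *private-coin* protocols. Each of them must be private and meet the budget, and only the failure probability is averaged.

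### 1.2 The Trade-off between Messages and Error

In this subsection $\varepsilon\le3$ is a constant, $B$ and $1/\delta$ are $n^{\Theta(1)}$, and $n^{-O(1)}\le\beta\le1/4$.

A trusted curator achieves error $\Theta(\log n)$. With exactly one message per user, the optimal error is $\tilde\Theta(\min\{n^{1/4},\sqrt B\})$ [GGKPV21]. Luo, Wang and Yi [LWY22] gave two protocols with $1+\rho$ messages. The first has error $O(\log n)$ once $\rho$ is a large enough multiple of $B\log n/n$. The second uses hashing to reach error $O(\log n/\sqrt\rho)$ on large domains. They asked whether error $O(\log n)$ is possible there with $\rho=o(1)$.

We show that it is not, and that each of the two protocols is optimal in its own range. For suitable constants $c,C>0$ and $0\le\rho\le1$, the optimal error is (Theorem 3.6)
$$
\begin{cases}
\Theta(\log n), & \rho\ge CB\ln n/n,\\[4pt]
\Theta\Big(\min\Big\{\dfrac{\log n}{\sqrt\rho},\ \big(n\log^2 n\,\log\tfrac1\beta\big)^{1/4},\ \sqrt{B\log n\,\log\tfrac1\beta}\Big\}\Big), & \rho\le cB\ln n/n.
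\end{cases}\tag{1}
$$

This has three consequences.

- Central-DP accuracy is achievable with $1+o(1)$ messages if and only if $B=o(n/\log n)$.
- The trade-off can jump. For $B=n^{0.9}$, lowering $\rho$ by a constant factor near $n^{-0.1}\log n$ raises the error from $\Theta(\log n)$ to $\Theta(n^{0.05}\sqrt{\log n})$.
- Taking $\rho=0$ gives the single-message bound with its exact logarithmic factors. That bound continues to hold when one message is only the *expected* number.

### 1.3 The Dependence on $\varepsilon$

For $\varepsilon=o(1)$, the argument behind (1) gives $\Omega(\log n/\sqrt{\varepsilon\rho})$ on large domains, while hashing achieves $O(\log n/(\varepsilon\sqrt\rho))$. There is a reason for this gap. Independent noise messages hide an element at a cost of about $\varepsilon^{-2}\log(1/\delta)$ messages, but on small domains correlated noise reduces the cost to $\varepsilon^{-1}\log(1/\delta)$ [GKMP20]. If this saving could be combined with hashing, then $1+O(\varepsilon)$ messages would give central-DP accuracy.

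Theorem 4.5 rules this out for private-coin protocols. If $B\ge n^{1+\Omega(1)}$, $\delta\le n^{-\Omega(1)}$ and $\varepsilon,\rho\ge n^{-c}$, the error is $\Omega(\log n/(\varepsilon\sqrt\rho))$. The proof constructs an attacker that reweights the messages so that arbitrarily correlated noise hides no more than independent noise does.

## 2 Related Work

The shuffle model was formalized in [CSUZZ19, EFMRTT19]. Multi-message histogram protocols appear in [BC20, GKMP20, GGKPV21, CZ22, LWY22]. Protocols with $1+o(1)$ messages were given for counting and small-domain histograms in [GKMP20], and for real summation in [GKMPS21].

The closest lower bound is the single-message bound of Ghazi et al. [GGKPV21]. It passes through local DP and is tight up to logarithmic factors. It does not cover a protocol in which some users send a second message. Recent work on optimal shuffled channels [Shv26, TL26] also proves its estimation lower bounds for one message per user. Multi-message lower bounds are known for other problems, including selection [CGKM21] and dense vector summation [AFNNTZ24]. The preprint [CG24, Theorem 12] states a single-message bound of $O(\sqrt{\log B\log(1/\delta)}/\varepsilon)$. As a worst-case bound, that statement is incompatible with [GGKPV21] and with (1).

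Several ideas below are borrowed. Handing the analyzer the unshuffled reports of independent inputs follows Balle et al. [BBGN19]. Deducing structure of the randomizer from accuracy, through binomial anti-concentration, follows [GGKPV21]. Our uses of group privacy are variants of the standard packing argument [Vad17]. All matching protocols come from [LWY22, BBGN19, WDX+20]. Our contribution is the lower bounds.

## 3 The Trade-off between Messages and Error

The plan is to show that accuracy forces a report to identify its sender's input among about $n\log n/\alpha^2$ candidates. Privacy then requires separate noise for each candidate, and we compare the total with the noise that the budget allows.

For a private-coin protocol, write
$$s_x(z)=\Pr[\mathcal R(x)=\{z\}],\qquad e_x=\Pr[\mathcal R(x)=\varnothing],$$
and let $\mu_x(z)$ be the expected multiplicity of $z$ in $\mathcal R(x)$. We view $s_x\le\mu_x$ as measures on $\mathcal Z$. Since $\mathbb E(|\mathcal R(x)|-1)_+\le\rho+e_x$,
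$$\Pr[|\mathcal R(x)|\ge2]\le\rho+e_x,\qquad(\mu_x-s_x)(\mathcal Z)\le2(\rho+e_x).\tag{2}$$
If $D$ and $D'$ differ in at most $k$ positions, group privacy gives
$$\Pr[\mathcal M(D)\in E]\le e^{k\varepsilon}\big(\Pr[\mathcal M(D')\in E]+k\delta\big).\tag{3}$$
We write $x^ky^{n-k}$ for a dataset with $k$ copies of $x$ and $n-k$ copies of $y$.

Throughout this section, $a\in(0,1]$ is fixed, $n$ is sufficiently large, and
$$B\ge n^a,\qquad n^{-a/2}\le\varepsilon\le3,\qquad e^{-\varepsilon n}\le\delta\le n^{-a},\qquad 0<\beta\le1/4.\tag{4}$$

We will use the known central-DP bound
$$\alpha=\Omega(\log n/\varepsilon).\tag{5}$$
To recall its proof, let $k=\lfloor a\ln n/(4\varepsilon)\rfloor$ and suppose $\alpha<k/2$. On $x^k0^{n-k}$ with $x\ne0$, with probability at least $3/4$, $x$ is the only nonzero element whose estimate exceeds $k/2$. For some $x$, this event has probability at most $1/(B-1)$ on $0^n$. That contradicts (3).

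### 3.1 Decoding a Single Report

For $X\subseteq[B]$, let $\mathrm{dec}_X(T)$ be the $x\in X$ that maximizes $\Pr[\mathcal R(x)=T]$, with ties broken toward the smallest element. Let
$$\eta_X=\Pr[\mathrm{dec}_X(\mathcal R(x))\ne x],\qquad x\text{ uniform in }X.$$
The first lemma uses neither privacy nor the message budget.

**Lemma 3.1 (Accuracy implies decodability).** *There is an absolute constant $K\ge1$ with the following property. Let $|X|=m\ge2$, $0<\beta'\le1/2$ and $\alpha\ge\ln(m/\beta')$. Suppose a private-coin protocol is $\alpha$-accurate with probability at least $1-\beta'$ when the inputs are independent and uniform in $X$. Then*
$$\eta_X\le\frac{Km\alpha^2}{n\ln(m/\beta')}.$$

*Proof.* Let $\ell=\ln(m/\beta')>1$, and suppose $n\eta_X>Km\alpha^2/\ell$. We give the analyzer extra information, starting with each user's report.

Let $\pi$ be the posterior of a user's input given its report. While two elements both have positive mass, remove the smaller of the two masses from both. This writes $\pi$ as a mixture of uniform distributions on pairs and one point mass, whose weight is at most $\max_x\pi(x)$. Independently for each user, reveal the mixture component from which its input was drawn. A pair is revealed with probability at least $\eta_X$.

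A random subset of $X$ separates any given pair with probability $1/2$. So we can fix $U\subseteq X$ such that, with probability at least $\eta_X/2$, a user's component is a pair with exactly one element in $U$. Call such users *undecided*, and reveal the inputs of all the others.

For $x\in U$, let $d_x$ count the undecided users whose pair contains $x$. By the Chernoff bound, for large $K$, with probability at least $0.9$,
$$\Delta:=\sum_{x\in U}d_x\ge\frac{Km\alpha^2}{4\ell}.$$
Condition on revealed information with this property, and on the coins of the shuffler and the analyzer. The estimates are now fixed. Up to known shifts, the frequencies $g_x$ for $x\in U$ are independent $\mathrm{Bin}(d_x,1/2)$ variables.

Let $P(d)$ be the least probability with which $\mathrm{Bin}(d,1/2)$ falls outside an interval of length $2\alpha$. Standard binomial estimates give an absolute constant $C$ such that
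$$P(d)\ge0.9\quad\text{if }d\ge C\alpha^2,\qquad P(d)\ge C^{-1}e^{-C\alpha^2/d}\quad\text{if }d\ge C\alpha.$$
If some $d_x\ge C\alpha^2$, the analyzer fails with probability at least $0.9$.

Otherwise, consider the elements with $d_x\ge\Delta/(2m)$. They account for at least $\Delta/2$ users, so there are at least $Km/(8C\ell)$ of them. Each has $d_x\ge K\alpha^2/(8\ell)\ge K\alpha/8$, and so $P(d_x)\ge C^{-1}e^{-\ell/2}$ for large $K$. As $m=\beta'e^\ell$,
$$\sum_{x\in U}P(d_x)\ge\frac{K\beta'e^{\ell/2}}{8C^2\ell}\ge4\beta'.$$
By independence, the analyzer fails with probability at least $1-e^{-4\beta'}\ge1.7\beta'$.

The overall failure probability is therefore at least $0.9\min\{0.9,1.7\beta'\}>\beta'$, a contradiction. ∎

### 3.2 The Supply and the Cost of Noise

A general protocol does not label its messages as real or noisy, and all of them might help to hide a user. The next lemma finds a dataset $y^n$ on which most messages can be discarded.

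**Lemma 3.2 (Supply of noise).** *Consider a private-coin $(1+\rho)$-message protocol. Let $Y\subseteq[B]$ have size $J\ge2$, and let $s$ be a measure on $\mathcal Z$ of mass at most $1$. There are $y\in Y$ and $Z_0\subseteq\mathcal Z$ such that*
$$s(Z_0)\le\frac1{J-1},\qquad\mu_y(\mathcal Z\setminus Z_0)\le2\rho+2J\eta_Y.$$

*Proof.* The sets $\{z:\mathrm{dec}_Y(\{z\})=y\}$ for $y\in Y$ are disjoint. Among the $J-1$ elements $y\ne\mathrm{dec}_Y(\varnothing)$, choose one whose set $Z_0$ has the least $s$-measure.

On input $y$, both an empty report and a single message outside $Z_0$ are decoded incorrectly. Hence $e_y+s_y(\mathcal Z\setminus Z_0)\le J\eta_Y$. Now apply (2). ∎

**Lemma 3.3 (Cost of hiding an element).** *Assume (4) and let $\kappa=10^{-5}$. In a private-coin $(\varepsilon,\delta)$-shuffle DP protocol, if $s_x(A)\ge1-\kappa$, then for every $y$,*
$$n\mu_y(A)\ge\frac{\ln(1/\delta)}{32\varepsilon}.$$

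*Proof.* Let $k=\lfloor\ln(1/\delta)/(4\varepsilon)\rfloor$, so that $1\le k\le n$. Let $N$ count the received messages that lie in $A$. On $x^ky^{n-k}$ we have $\Pr[N\le k/2]\le2^k\kappa^{k/2}$. By (3), on $y^n$,
$$\Pr[N\le k/2]\le(2e^3\sqrt\kappa)^k+k\delta^{3/4}\le\tfrac12,$$
where the last step uses $\varepsilon\ge\sqrt\delta$. Thus $n\mu_y(A)=\mathbb EN\ge k/4$. ∎

**Theorem 3.4.** *There are $c,\rho_0>0$, depending only on $a$, such that the following holds under (4). If an $(\varepsilon,\delta)$-shuffle DP $(1+\rho)$-message protocol, possibly public-coin, has $0\le\rho\le\rho_0$ and error $\alpha\in[\ln(n/\beta),n^{1/3}]$, then*
$$\rho n+\frac{\alpha^2}{\ln(1/\beta)}\ \ge\ c\,\frac{\ln(1/\delta)}{\varepsilon}\,\min\Big\{B,\ \frac{n\ln(n/\beta)}{\alpha^2}\Big\}.\tag{6}$$

*Proof.* Set $\rho_0=\kappa/20$, $J=\lceil1/\rho_0\rceil+1$ and
$$m=\min\Big\{B,\Big\lfloor\frac{a\rho_0}{4K}\cdot\frac{n\ln(n/\beta)}{\alpha^2}\Big\rfloor\Big\}.$$
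Then $n^{a/4}\le m\le n$, and so $\ln(m/2\beta)\ge(a/4)\ln(n/\beta)$.

Take $X,Y\subseteq[B]$ of sizes $m$ and $J$. Fix the public coins so that the failure probabilities on uniform inputs from $X$ and from $Y$ sum to at most $2\beta$. Lemma 3.1 with $\beta'=2\beta$ gives
$$\eta_X\le\rho_0,\qquad\eta_Y\le\frac{KJ\alpha^2}{n\ln(1/\beta)}.$$

Obtain $y$ and $Z_0$ from Lemma 3.2 with $s=\frac1m\sum_{x\in X}s_x$. For $x\in X$, let
$$A_x=\{z\notin Z_0:\mathrm{dec}_X(\{z\})=x\}.$$
For uniform $x\in X$, the report can fail to be a single message of $A_x$ in four ways:

- It is empty, with probability at most $\eta_X+1/m\le2\rho_0$.
- It has several messages, with probability at most $3\rho_0$ by (2).
- It is decoded incorrectly, with probability at most $\rho_0$.
- It is a single message of $Z_0$, with probability at most $\rho_0$.

The total is at most $7\rho_0<\kappa/2$. By Markov's inequality, at least $m/2$ elements satisfy $s_x(A_x)\ge1-\kappa$. The sets $A_x$ are disjoint, so Lemmas 3.3 and 3.2 give
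$$\frac m2\cdot\frac{\ln(1/\delta)}{32\varepsilon}\le n\mu_y(\mathcal Z\setminus Z_0)\le2\rho n+\frac{2KJ^2\alpha^2}{\ln(1/\beta)}.\qquad∎$$

**Remark.** The factor $1/\varepsilon$ in (6) cannot be improved in general. Running the negative binomial mechanism of [GKMP20, Corollary 14] once per element gives error $O(\log n/\varepsilon)$ with $\rho n=O(B\log(1/\delta)/\varepsilon)$ when $B,1/\delta,1/\beta\le n^{O(1)}$. This matches (6) at, for example, $B=\sqrt n$ and $\varepsilon=1/\log n$.

### 3.3 The Optimal Error

Let $\theta=32\ln(2/\delta)/\varepsilon^2$ and $\ell=\ln(B/\beta)$. We use three results of [LWY22, Section 3], all valid for $\varepsilon\le3$.

- **Balls into bins.** Throw one ball uniformly into a secret set comprising a $1/b$ fraction of the bins, and throw $\mathrm{Bin}(n',\gamma)$ balls uniformly into all the bins. If $n'\gamma\ge\theta b$, the bin counts are $(\varepsilon,\delta)$-DP with respect to the secret set.
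- **$\mathcal P^{\mathrm{FE0}}$.** If $\theta B\le n$, there is a private-coin protocol with $1+\theta B/n$ messages and error $O(\ell+\sqrt{\ell\theta})$.
- **$\mathcal P^{\mathrm{FE1}}$.** For each integer $2\le b\le B/2$, there is a private-coin protocol with $1+\theta b/n$ messages and error $O(\ell+\sqrt{\ell(n/b+\theta)})$. It uses a family of hash functions $[B]\to[b]$ in which every pair of elements collides with the same probability $p_{\rm col}\le1/b$.

In this subsection we assume, in addition to (4), that
$$\varepsilon\text{ is fixed},\qquad B,\ 1/\delta,\ 1/\beta\le n^{1/a}.\tag{7}$$
Constants may depend on $a$ and $\varepsilon$. Put $\ell_0=\ln(1/\beta)$. The protocols in the next lemma are those of [BBGN19, WDX+20]. We include the analysis to obtain the dependence on $\beta$.

**Lemma 3.5 (Single-message protocols).** *For each integer $2\le b\le\min\{B/2,\sqrt n\}$, there is a single-message $(\varepsilon,\delta)$-shuffle DP protocol with error $O(\sqrt{(b\ell_0+n/b)\log n})$. If $B\le\sqrt n$, there is one with error $O(\sqrt{B\ell_0\log n})$.*

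*Proof.* Let $\gamma=\theta b/(n-1)\le1/2$. A user draws a hash function $f$. With probability $1-\gamma$ it sends $(f,f(x))$, and otherwise it sends the noise message $(f,w)$ with $w$ uniform in $[b]$. For the second claim, use only the identity function, so that $b=B$ and $p_{\rm col}=0$.

For privacy, consider the last user. If it sends noise, the output does not depend on its input. Otherwise, its message and the other users' noise form the balls-into-bins mechanism with $n'=n-1$. The remaining messages are obtained by post-processing: choose a uniformly random set of noise senders of the observed size, and generate the messages of everyone else.

For accuracy, let $N_x$ count the messages $(f,w)$ with $f(x)=w$. This is a sum of independent Bernoulli variables. Its mean is a known affine function of $g_x$ with slope $(1-\gamma)(1-p_{\rm col})\ge1/4$, and the analyzer inverts this function. Its variance is at most $\gamma g_x+np_{\rm col}+n\gamma/b$.

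Apply Bernstein's inequality with failure probability $\beta_x=\frac\beta2(g_x/n+1/B)$. These probabilities sum to $\beta$. They satisfy $\ln(2/\beta_x)=O(\log n)$ and $g_x\ln(2/\beta_x)\le n\ln(4/\beta)$. So the error is $O(\sqrt{\gamma n\ell_0}+\sqrt{np_{\rm col}\log n}+\log n)$. ∎

**Theorem 3.6.** *Under (4) and (7), there are $c,C>0$ such that for $0\le\rho\le1$, the optimal error of $(\varepsilon,\delta)$-shuffle DP $(1+\rho)$-message protocols is given by (1). The lower bounds allow public coins, and the upper bounds do not need them.*

*Proof.* The first case follows from $\mathcal P^{\mathrm{FE0}}$ and (5). Now let $\rho\le cB\ln n/n$.

For the lower bound, (5) suffices when $\rho>\rho_0$. Otherwise, by (5), we can enlarge $\alpha$ by a constant factor so that $\alpha\ge\ln(n/\beta)$. We may also assume $\alpha\le n^{1/3}$. Then (6) gives
$$\rho n+\alpha^2/\ell_0\ge c'\min\{B\ln n,\ n\ln^2n/\alpha^2\}.$$
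Take $c\le c'/2$. If the minimum is $B\ln n$, then $\alpha^2=\Omega(B\ell_0\log n)$. If not, then either $\alpha^2=\Omega(\log^2n/\rho)$ or $\alpha^4=\Omega(n\ell_0\log^2n)$.

For the upper bound, consider which term in (1) is smallest.

- If it is the first, use $\mathcal P^{\mathrm{FE1}}$ with $b=\lfloor\rho n/\theta\rfloor$. Here $\rho=\Omega(\log n/\sqrt{n\ell_0})$ gives $b\ge2$, and a small enough $c$ gives $b\le B/2$.
- If it is the second, then $B\ge\sqrt{n/\ell_0}$. Use Lemma 3.5 with $b=\lfloor\frac12\sqrt{n/\ell_0}\rfloor$.
- If it is the third, then $B\le\sqrt{n/\ell_0}$. Use the second claim of Lemma 3.5. ∎

## 4 The Dependence on $\varepsilon$ for a Large Domain

We now show that the error is $\Omega(\log n/(\varepsilon\sqrt\rho))$ when $B\ge n^{1+a}$. Each message will vote for a small set of candidate inputs, and an average element will receive at most $\lambda$ votes from noise. If the noise were independent, then $k\approx\sqrt{\lambda p}$ users holding $x$ would place $x$ in a list of density $e^{-p}$. Group privacy would force $k\varepsilon=\Omega(p)$, that is, $\lambda=\Omega(p/\varepsilon^2)$. Correlated noise can have much heavier tails, so we replace the vote count by a score that has Gaussian tails whatever the noise is.

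### 4.1 Candidate Sets

Fix $a\in(0,1]$. Suppose, toward a contradiction, that along some sequence $n\to\infty$ there are private-coin $(\varepsilon,\delta)$-shuffle DP $(1+\rho)$-message protocols with $\beta=1/4$ and
$$B\ge n^{1+a},\quad\delta=n^{-a},\quad n^{-o(1)}\le\varepsilon\le3,\quad n^{-o(1)}\le\rho\le1,\quad\alpha=o\Big(\frac{\ln n}{\varepsilon\sqrt\rho}\Big).\tag{8}$$
By (5), $\rho\to0$, so we may enlarge $\alpha$ to at least $\ln4n$ while keeping (8). Theorem 3.4 then gives $\rho\alpha^2=\Omega(\ln^2n/\varepsilon)$, which forces $\varepsilon\to0$.

Choose $\eta\to0$ so slowly that $\eta\ge\max\{\rho,\varepsilon^{1/3},1/\ln\ln n\}$ and $\alpha\le\eta^3\ln n/(\varepsilon\sqrt\rho)$. Enlarge $\alpha$ to make the last inequality an equality, and define
$$m=\Big\lceil\frac{\eta n\ln n}{\alpha^2}\Big\rceil,\qquad M=\eta m,\qquad Q=n\ln n,\qquad\xi=\frac1M+\frac MB,$$
$$\lambda=\frac{\eta^3\ln n}{\varepsilon^2},\qquad\sigma^2=\frac\lambda\eta,\qquad p=\eta\ln n,\qquad k=\lceil8\sigma\sqrt p\rceil,\qquad\Gamma=k\lambda^2\ln n.$$
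Then $m,M,Q=n^{1\pm o(1)}$ and $\xi\le n^{-a+o(1)}$. The quantities $\lambda,\sigma,e^p,k,\Gamma$ lie in $[1,n^{o(1)}]$. Moreover,
$$\rho n\le\eta\lambda M,\qquad p\to\infty,\qquad p\le\sigma^2,\qquad k\varepsilon=o(p).\tag{9}$$
We write $\lesssim$ for an inequality that holds up to a deterministic factor $n^{o(1)}$. The symbol $\mathbb E_x$ denotes the uniform average over $[B]$.

Let $\nu=\mathbb E_x\mu_x$, a measure of mass at most $2$. Delete from $\mathcal Z$ the messages with $\nu(z)=0$, which are never sent. In this section, define
$$A_x=\{z:M\nu(z)\le s_x(z)\le Q\nu(z)\},\qquad\chi_z(x)=\mathbb I[z\in A_x].$$

**Lemma 4.1 (Structure of the candidate sets).**

1. *$\mathbb E_x\chi_z(x)\le1/M$ for every $z$, and $\nu(A_x)\le1/M$ for every $x$.*
2. *$\nu(A_x\cap A_{x'})\le\ln n/M^2$ whenever $x\ne x'$.*
3. *There are $y\in[B]$ and $Z_0\subseteq\mathcal Z$ with $n\mu_y(\mathcal Z\setminus Z_0)=o(\lambda M)$ and $\mathbb E_xs_x(A_x\setminus Z_0)=1-o(1)$.*

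*Proof.* Part 1 follows from $\mathbb E_xs_x(z)\le\nu(z)$ and $s_x(\mathcal Z)\le1$.

For part 2, Lemma 3.1 applied to $\{x,x'\}$ gives
$$M\nu(A_x\cap A_{x'})\le\sum_z\min\{s_x(z),s_{x'}(z)\}\le2\eta_{\{x,x'\}}=O(\alpha^2/n)=O(\eta^2\ln n/M).$$

For part 3, let $\mathrm{Top}(T)$ consist of the $\lceil B/m\rceil$ inputs most likely to produce the report $T$, with ties broken as in the decoder. Draw $x$ uniformly, let $T=\mathcal R(x)$, and draw a uniform $m$-set $X$ containing $x$. If $x\notin\mathrm{Top}(T)$, then $X$ meets $\mathrm{Top}(T)$ with probability at least $1-(1-1/m)^{m-1}\ge1/2$, in which case $\mathrm{dec}_X$ errs. Lemma 3.1 gives $\eta_X=O(\eta)$ for every $m$-set $X$. Hence $\Pr[x\notin\mathrm{Top}(T)]=O(\eta)$.

It follows that $\Pr[T=\varnothing]\le O(\eta)+2/m$. By (2), $T$ is a single message $\{z\}$ with probability $1-o(1)$. The probability that $T=\{z\}$, $x\in\mathrm{Top}(T)$ and $s_x(z)<M\nu(z)$ is at most $\sum_z(2/m)M\nu(z)\le4\eta$.

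Next, the set $V_x=\{z:s_x(z)>Q\nu(z)\}$ has $\nu(V_x)\le1/Q$. With $n$ independent uniform inputs, a message of $V_x$ appears with probability at most $n/Q$. Changing one input to $x$ and using privacy gives $s_x(V_x)\le e^\varepsilon n/Q+\delta=o(1)$. Therefore $\mathbb E_xs_x(A_x)=1-o(1)$.

Finally, apply Lemma 3.2 with $J=\lceil1/\eta\rceil$ and $s=\mathbb E_xs_x$. Then $s(Z_0)=o(1)$. By Lemma 3.1 and (9),
$$n\mu_y(\mathcal Z\setminus Z_0)\le2\rho n+O(J^2\alpha^2)=o(\lambda M).\qquad∎$$

### 4.2 The Attacker

For functions on $[B]$, let $\langle f,f'\rangle=\mathbb E_xf(x)f'(x)$, and let $\|\cdot\|$ be the corresponding norm. We identify an operator $G$ with its kernel through $(Gf)(x)=\mathbb E_{x'}G(x,x')f(x')$. For a finite multiset $W$ of messages, define
$$Hf=M^2\sum_{z\in\mathcal Z}\nu(z)\langle\chi_z,f\rangle\chi_z,\qquad G_Wf=\lambda M\sum_{z\in W}\langle\chi_z,f\rangle\chi_z+\Gamma Hf.$$
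Both operators are positive semidefinite and have nonnegative kernels. For real $v$, let
$$h(v)=\exp\big(\min\{v^2/\sigma^2,\ p\}\big),\qquad u(v)=\sigma^{-2}\int_0^vh.$$

The *score* $\psi_W:[B]\to\mathbb R$ is the solution of
$$\psi+G_W\,u(\psi)=\sum_{z\in W}\chi_z,\tag{10}$$
where $u$ is applied pointwise. There is exactly one solution. Indeed, $u'$ lies in $[\sigma^{-2},e^p\sigma^{-2}]$, so in the unknown $u(\psi)$, equation (10) is the first-order condition of a strongly convex function.

Equation (10) gives the vote of $z$ the weight $1-\lambda M\langle\chi_z,u(\psi)\rangle$. A message whose candidates already score unusually high is thus discounted. The term $\Gamma H$ removes the fluctuations with which an ordinary new message would be correlated.

The attacker discards the messages in $Z_0$. If the remaining multiset $W$ has more than $2\lambda M$ messages, it outputs the empty list. Otherwise it outputs
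$$L=\{x:|\psi_W(x)|\ge\sigma\sqrt p\}.$$

**Lemma 4.2 (The list is always short).** *If $|W|\le2\lambda M$, then $\psi=\psi_W$ satisfies*
$$\mathbb E_xh(\psi(x))\le2,\qquad\langle u(\psi),Hu(\psi)\rangle\le1/\Gamma.$$
*In particular, $|L|\le2e^{-p}B$.*

*Proof.* Take the inner product of (10) with $u(\psi)$. Writing $c_z=\langle\chi_z,u(\psi)\rangle$, we get
$$\langle\psi,u(\psi)\rangle+\Gamma\langle u(\psi),Hu(\psi)\rangle=\sum_{z\in W}(c_z-\lambda Mc_z^2)\le\frac{|W|}{4\lambda M}\le\frac12.$$
Both terms on the left are nonnegative, so it remains to check that $h(v)\le1+2vu(v)$. Both sides are even. For $0\le v\le\sigma\sqrt p$,
$$h(v)-1=\sigma^{-2}\int_0^v2th(t)\,dt\le2vu(v).$$
Beyond this point, $h$ is constant and $vu(v)$ increases. ∎

### 4.3 Detecting a Planted Element

Draw $x$ uniformly and run the protocol on $x^ky^{n-k}$. Let $W$ be the messages outside $Z_0$ sent by the last $n-k$ users. Let $z_1,\dots,z_r$ be the messages outside $Z_0$ sent by the first $k$ users. Then $W$ is independent of $(x,z_1,\dots,z_r)$.

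Call $i$ *good* if $z_i\in A_x$ and $z_i$ is the only message in its sender's report. Abbreviate
$$\psi=\psi_W,\qquad G=G_W,\qquad\chi_i=\chi_{z_i},\qquad q_i=\lambda M\langle\chi_i,u(\psi)\rangle.$$

**Lemma 4.3 (Planted messages are typical).** *With probability $1-o(1)$, all of the following hold.*

1. *$|W|\le\lambda M$, $r=(1+o(1))k$, and all but $o(k)$ indices are good.*
2. *$|\psi(x)|<\sigma\sqrt p$ and $G(x,x)\lesssim M$.*
3. *$\sum_iq_i^2=o(1)$ and $\sum_iM\langle\chi_i,h(\psi)\rangle\le k/\sqrt\eta$.*
4. *$\sum_i\langle\chi_i,G\chi_i\rangle\lesssim\xi/M$.*
5. *$\sum_{i\text{ good}}\sum_{j\ne i}\langle\chi_i,\chi_j\rangle\lesssim\xi/M$.*

*Proof.* In each part we bound an expectation and apply Markov's inequality.

*Part 1.* By Lemma 4.1(3), $\mathbb E|W|=o(\lambda M)$, and each of the first $k$ users sends a good message with probability $1-o(1)$. Such a user sends at most $1+o(1)$ messages in expectation, and hence $o(1)$ messages that are not good.

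For parts 2–4, fix $W$ with $|W|\le\lambda M$. For every function $F\ge0$,
$$\mathbb E\sum_iF(z_i)\le k\sum_z\nu(z)F(z).\tag{11}$$
Also, Lemma 4.1(1) gives
$$\mathbb E_{x'}G(x',x')\le(\lambda^2+\Gamma)M,\qquad\mathbb E_{x',x''}G(x',x'')\le\lambda^2+2\Gamma.\tag{12}$$

*Part 2.* Since $x$ is uniform given $W$, this follows from Lemma 4.2 and (12).

*Part 3.* By (11), Lemma 4.1(1) and Lemma 4.2, the two expectations are at most
$$k\lambda^2\langle u(\psi),Hu(\psi)\rangle\le\frac1{\ln n}\qquad\text{and}\qquad kM\,\mathbb E_{x'}\big[\nu(A_{x'})h(\psi(x'))\big]\le2k.$$

*Part 4.* By (11), the expectation is at most $k\,\mathbb E_{x',x''}[\nu(A_{x'}\cap A_{x''})G(x',x'')]$. Separate the diagonal $x'=x''$. By Lemma 4.1 and (12), this is at most
$$k\Big(\frac{\ln n}{M^2}(\lambda^2+2\Gamma)+\frac{\lambda^2+\Gamma}{B}\Big)\lesssim\frac\xi M.$$

*Part 5.* If $i$ is good, then every other $z_j$ comes from a different user. Different users' reports are independent given $x$. For fixed $x$ and $z'$,
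$$\sum_{z\in A_x}s_x(z)\langle\chi_z,\chi_{z'}\rangle=\mathbb E_{x'}\big[\chi_{z'}(x')\,s_x(A_x\cap A_{x'})\big]\le\frac1B+\frac{Q\ln n}{M^3}\lesssim\frac\xi M,$$
because $s_x\le Q\nu$ on $A_x$. Summing over the users and the other users' messages multiplies this by at most $2k^2$ in expectation. ∎

**Lemma 4.4 (The planted element is listed).** *For large $n$, the events of Lemma 4.3 imply $x\in L$.*

*Proof.* The attacker keeps $W'=W\uplus\{z_1,\dots,z_r\}$, and $|W'|\le2\lambda M$. Set
$$\psi'=\psi_{W'},\qquad w=u(\psi')-u(\psi),\qquad t_i=1-\lambda M\langle\chi_i,u(\psi')\rangle,\qquad f=\sum_it_i\chi_i.$$
Subtracting the two instances of (10), and using the definitions of $q_i$ and $t_i$, gives
$$\psi'-\psi=f-Gw,\qquad\lambda M\langle\chi_i,w\rangle=1-q_i-t_i.\tag{13}$$
We show that the weights $t_i$ are bounded, that the feedback $Gw$ is negligible, and that most weights exceed $1/2$.

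*The weights are bounded.* Since $u$ is increasing,
$$\langle w,f\rangle=\langle w,\psi'-\psi\rangle+\langle w,Gw\rangle\ge0.$$
By (13), this says that $\sum_it_i(1-q_i-t_i)\ge0$. The Cauchy–Schwarz inequality then gives
$$\sum_it_i^2\le\sum_i(1-q_i)^2\le2k.\tag{14}$$

*The feedback is negligible.* By the mean value theorem, $w=d\cdot(\psi'-\psi)$ for a function $d$ with values in $[\sigma^{-2},e^p\sigma^{-2}]$. Let $w_0=d\cdot f$, so that $w_0=w+d\cdot Gw$. Then
$$\langle w,Gw\rangle+\sigma^{-2}\|Gw\|^2\le\langle w_0,Gw\rangle\le\tfrac12\langle w_0,Gw_0\rangle+\tfrac12\langle w,Gw\rangle.$$
By (14), $|w_0|\lesssim\sum_i\chi_i$ pointwise. As $G$ is positive semidefinite with a nonnegative kernel, Lemma 4.3(4) gives
$$\langle w_0,Gw_0\rangle\lesssim r\sum_i\langle\chi_i,G\chi_i\rangle\lesssim\xi/M.$$
So both $\langle w,Gw\rangle$ and $\|Gw\|^2$ are $\lesssim\xi/M$. Two applications of Cauchy–Schwarz yield
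$$|(Gw)(x)|^2\le G(x,x)\langle w,Gw\rangle\lesssim\xi,\qquad M\langle\chi_i,|Gw|\rangle\le\sqrt M\,\|Gw\|\lesssim\sqrt\xi.\tag{15}$$

*Most weights exceed $1/2$.* Let $i$ be good. On the support of $\chi_i$,
$$\psi'=\psi+t_i+\sum_{j\ne i}t_j\chi_j-Gw.$$
Since $u'\lesssim1$, dropping the last two terms changes $\lambda M\langle\chi_i,u(\psi')\rangle$ by $\lesssim\xi+\sqrt\xi$. Here we used (14), (15) and Lemma 4.3(5). Hence (13) gives, uniformly over good $i$,
$$1-o(1)\le t_i+\lambda M\langle\chi_i,\ u(\psi+t_i)-u(\psi)\rangle.$$
As $p\le\sigma^2$, the function $\ln h$ is $2$-Lipschitz, and so $u(v+\frac12)-u(v)\le e\,h(v)/(2\sigma^2)$. If $t_i\le1/2$, we therefore have
$$\tfrac12-o(1)\le\tfrac e2\,\eta\,M\langle\chi_i,h(\psi)\rangle,$$
which implies $M\langle\chi_i,h(\psi)\rangle\ge1/(3\eta)$. By Lemma 4.3(3), this holds for at most $3\sqrt\eta\,k=o(k)$ indices.

Thus $(1-o(1))k$ indices have $\chi_i(x)=1$ and $t_i>1/2$. By (14) and Cauchy–Schwarz, the other $o(k)$ indices contribute $o(k)$ to $f(x)$ in absolute value. Finally, (13), (15) and Lemma 4.3(2) give
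$$\psi'(x)\ge-\sigma\sqrt p+\big(\tfrac12-o(1)\big)k\ge\sigma\sqrt p.\qquad∎$$

**Theorem 4.5.** *For every $a\in(0,1]$ there is $c>0$ such that the following holds for all sufficiently large $n$. Let*
$$B\ge n^{1+a},\qquad\delta\le n^{-a},\qquad\beta\le1/4,\qquad n^{-c}\le\varepsilon\le3,\qquad n^{-c}\le\rho\le1.$$
*Then every private-coin $(\varepsilon,\delta)$-shuffle DP $(1+\rho)$-message protocol has error at least*
$$\frac{c\ln n}{\varepsilon\sqrt\rho}.$$
*If also $B,1/\delta,1/\beta\le n^{O(1)}$, then $\mathcal P^{\mathrm{FE1}}$ attains this bound up to a constant factor.*

*Proof.* If no $c$ worked, then taking $c\to0$ and enlarging $\delta$ and $\beta$ would produce a sequence satisfying (8).

Let $x$ be uniform. On $x^ky^{n-k}$, Lemmas 4.3 and 4.4 give $x\in L$ with probability $1-o(1)$. On $y^n$ the list is independent of $x$, so Lemma 4.2 gives $x\in L$ with probability at most $2e^{-p}$. Averaging (3) over $x$, we get
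$$1-o(1)\le e^{k\varepsilon}(2e^{-p}+kn^{-a}).$$
By (9), the right side tends to $0$, a contradiction.

For the upper bound, take $c<1/4$ and $b=\lfloor\rho n/\theta\rfloor$. ∎

## 5 Open Problems

Theorem 4.5 is restricted to private coins because Lemma 4.1(2) needs accuracy for every pair of inputs under a single randomizer. Does the theorem hold with public coins? For $\varepsilon=o(1)$, it would also be interesting to know how the cost of hiding an element changes from $\varepsilon^{-1}\log n$ to $\varepsilon^{-2}\log n$ as the domain grows. Finally, Theorem 3.6 locates the jump in the error only up to a constant factor in $\rho$. Is there a sharp threshold?
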